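# A Source Coding Theorem for Belief Tree Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A belief tree topology simplifies a POMDP by revealing the state at selected nodes. The resulting upper bound is used to certify the optimal action. We ask how small a certifying topology can be, and find the exact exponential rate for finite POMDPs with positive transitions, a unique optimal stationary regime and convergent relative values. At horizon $L$, the smallest certificate has $\exp\big(HL/\lceil\Delta/\kappa_*\rceil+o(L)\big)$ distinct belief nodes, unless $\Delta/\kappa_*$ is an integer. Here $H$ is the entropy rate of the optimally controlled action-observation process, $\Delta$ is the action gap at the root, and $\kappa_*$ is the smallest value of perfect information along that process. The exponent is therefore a staircase function of the action gap. This follows from matching upper and lower bounds on the accuracy attainable at any given size. The optimum is attained by keeping only compressible histories, a rule that does not depend on the model's probabilities or rewards.

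## 1 Introduction

To prove that an action is optimal under partial observability, a planner must bound the values of all competing actions from above. The usual way is to give the agent extra information. QMDP reveals the state at every step [3], informed bounds reveal it with a delay [4, 5], and grid methods split a belief among fixed points [6]. For agents that are blind between periodic check-ins, Rossi and Shell [7] add further check-ins on a fixed schedule.

Kong and Indelman [1, 2] made this choice adaptive. Their *topology* specifies, separately for every history, whether the agent receives its ordinary observation or the true state. The topology is refined until the bounds separate one action from the rest. The process terminates, but the only guarantee on its cost is the full tree, with $(|\mathcal A||\mathcal Z|)^L$ leaves. Related analyses bound the work of a particular search algorithm [8] or the memory of a controller [9]. To our knowledge, none determines what the best topology achieves.

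*How small can a topology be and still identify the optimal action?* We answer this by viewing a topology as a variable-to-fixed length source code [10]. Revelations cut each trajectory into phrases. A belief depends only on the last revealed state and the current phrase, so the planner needs to store only a dictionary of phrases. With $N$ entries, phrases can have length about $(\log N)/H$. Each cut loosens the bound by the value of the information revealed, and a good topology cuts where that value is smallest.

Unlike an ordinary source, this one reacts to the code. The upper bound maximizes over policies, and a policy may give up reward to leave the dictionary or to steer towards a valuable revelation. We show that such behavior gains nothing asymptotically.

Our contributions are the following. (a) We prove that the best bound of size $N$ exceeds the true value by essentially $\kappa_*\lfloor HL/\log N\rfloor$, uniformly in $L$. (b) We deduce the exact exponent of the smallest certificate. (c) We attain it with a model-independent dictionary, in $N\,\mathrm{poly}(L)$ operations. (d) We compare this optimum with fixed schedules and extend the law to other alternative observations.

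Several tools are borrowed. The dictionary is a threshold construction from universal coding [10, 11]. The value of information was used to decide where to simplify in [12]. Bounded relative values and occupation measures are standard in average-reward control [13, 14]. Proofs of the numbered statements are in the appendix.

## 2 Preliminaries and Notations

The spaces $\mathcal X,\mathcal A,\mathcal Z$ are finite, each with at least two elements. The transition and observation models are $\mathbb P_T(x'|x,a)$ and $\mathbb P_Z(z|x)$, and every observation is possible in some state. Rewards $r(x,a)\in[0,1]$ are extended linearly to beliefs. Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and constants may depend on the model.

**Assumption 1.** $\mathbb P_T(x'|x,a)\ge\alpha>0$ for all $x,a,x'$.

Write $b^a$ for the propagated belief, $p(z|b,a)>0$ for the probability of the next observation, and $\psi(b,a,z)$ for the posterior. A *letter* is a pair $s_t=(a_t,z_{t+1})$, and there are $\sigma=|\mathcal A||\mathcal Z|$ letters. For a word $u$, let $\psi(b,u)$ be the iterated posterior and $p(u|b)$ the product of the observation probabilities along $u$.

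With $n$ steps to go, the optimal values are given by $V_0=0$, $V_n=\max_aQ_n$ and
$$Q_n(b,a)=r(b,a)+\sum_zp(z|b,a)V_{n-1}(\psi(b,a,z)).$$
The *regret* of an action is $D_n(b,a)=V_n(b)-Q_n(b,a)$. The *price* of revealing the next state is
$$\kappa_n(b,a)=\sum_xb^a(x)V_{n-1}(\delta_x)-\sum_zp(z|b,a)V_{n-1}(\psi(b,a,z)).$$

**Lemma 1.** *There are constants $g$, $\Lambda\ge1$ and $\rho\in(0,1)$ such that, for all arguments:*

1. *$\|\psi(b,u)-\psi(b',u)\|\le\Lambda\rho^{|u|}\|b-b'\|$ and $p(u|b)\le p(u|b')/\alpha$.*
2. *$|V_n-ng|\le1/\alpha$. The functions $D_n$ and $\kappa_n$ take values in $[0,\Lambda]$ and are $\Lambda$-Lipschitz in $b$.*
3. *$\kappa_n(b,a)\ge\alpha\,\kappa_n(b',a')$.*

By part 1, a two-sided sequence of letters determines beliefs $B_t=\lim_k\psi(b,s_{t-k}\cdots s_{t-1})$. These are continuous functions of the past and do not depend on $b$. A *regime* is a shift-invariant law $\mu$ on such sequences with
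$$\mu(z_1=z\mid s_{<0},a_0)=p(z|B_0,a_0).$$
In other words, it is a stationary run of the POMDP under a randomized policy. Telescoping the Bellman equation gives
$$n\,\mathbb E_\mu r(B_0,a_0)=\mathbb E_\mu V_n(B_0)-\sum_{k=1}^n\mathbb E_\mu D_k(B_0,a_0).$$
Hence $\mathbb E_\mu r\le g$. We call $\mu$ *optimal* if equality holds, in which case
$$\sum_{k\ge1}\mathbb E_\mu D_k(B_0,a_0)\le1/\alpha.\tag{1}$$
An optimal regime always exists (Appendix B).

**Assumption 2.** The optimal regime $\mu$ is unique, and $V_n(b)-V_n(b')$ converges for all $b,b'$.

Section 4 verifies this for two families of models. Both assumptions are in force unless stated otherwise. By Lemma 1, $D_n\to D$ and $\kappa_n\to\kappa$ uniformly. We define
$$H=\text{the entropy rate of }\mu,\qquad \kappa_*=\min_{\operatorname{supp}\mu}\kappa(B_0,a_0).$$
The observation probabilities are bounded away from one, so $H>0$.

## 3 The Size of a Topology

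### 3.1 Definition of Size and Certificates

Fix a root belief $b_0$ and a horizon of $L$ actions. As in [1], a topology $\tau$ assigns to every propagated history either the original observation or a revelation of the new state. The assignment may depend on the entire history. Let $ub(\tau,a)$ be the optimal value in the resulting tree when the first action is $a$. The *gap* of the bound is
$$G(\tau,a)=ub(\tau,a)-Q_L(b_0,a).$$

Each posterior node has a *key* $(y,u)$. Here $y=\delta_x$ for the last revealed state $x$, or $y=b_0$ if there has been no revelation, and $u$ is the word seen since then. The node's belief is $\psi(y,u)$. The *size* $|\tau|$ is the number of distinct keys in the tree. It counts the beliefs computed by a planner that caches its Bayes updates. Generically, no further exact sharing is possible.

**Proposition 1.** *For fixed $b_0$ and Lebesgue-almost every $(\mathbb P_T,\mathbb P_Z)$, distinct keys have distinct beliefs.*

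We say that $\tau$ *certifies* $a^*$ if
$$ub(\tau,a)<Q_L(b_0,a^*)\qquad\text{for all }a\ne a^*.\tag{2}$$

**Remark 1 (Lower bounds).** Condition (2) is necessary for the stopping rule of [1, 2], whichever valid lower bound is used. Our construction satisfies (2) with a constant margin, so any lower bound with error $o(1)$ suffices.

We do not use the recursion of [1, Theorem 2], which minimizes after a revelation and maximizes elsewhere, because it can exceed the true value. Take a fixed hidden fair bit, an uninformative sensor, and four guesses that each pay 1 if correct. Reveal the bit only after the first guess. The recursion returns $\frac12+0+1+1$, while the true value is $2$.

### 3.2 Performance Guarantees

The gap is the value of a control problem in which the agent collects prices and pays regrets.

**Lemma 2.** *With the maximum taken over possibly randomized policies in the tree of $\tau$ that start with $a$,*
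$$G(\tau,a)=\max_\pi\mathbb E\Big[\sum_{t:\ \tau\text{ reveals }x_{t+1}}\kappa_{L-t}(b_t,a_t)-\sum_{t=1}^{L-1}D_{L-t}(b_t,a_t)\Big]\ \ge0.$$

The next two theorems are the two halves of the coding theorem. In both, $0<\varepsilon<\min(1,H)$ and $N\ge N_0(\varepsilon)$, where $N_0$ does not depend on $L$, $b_0$ or $a$.

**Theorem 1 (Converse).** *Every topology with $|\tau|\le N$ satisfies*
$$G(\tau,a)\ge(\kappa_*-\varepsilon)\Big\lfloor\frac{(H-\varepsilon)L}{\log N}\Big\rfloor\qquad\text{for all }a.$$

**Theorem 2 (Achievability).** *The topology $\tau_N$ of Section 5 has $|\tau_N|\le N$ and satisfies*
$$G(\tau_N,a)\le(\kappa_*+\varepsilon)\Big\lfloor\frac{(H+\varepsilon)L}{\log N}\Big\rfloor+\varepsilon\qquad\text{for all }a.$$

In particular, when $N\to\infty$ and $L/\log N\to\infty$, the optimal gap per step is $(\kappa_*H+o(1))/\log N$.

For certification, the integer part matters. Suppose that $D(b_0,\cdot)$ vanishes at a single action $a^*$, and let $\Delta=\min_{a\ne a^*}D(b_0,a)$. Let $N_L$ be the smallest size of a topology that certifies $a^*$. It is defined for all large $L$.

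**Theorem 3 (Staircase law).** *If $\kappa_*>0$ and $\Delta/\kappa_*$ is not an integer, then*
$$\lim_{L\to\infty}\frac{\log N_L}{L}=\frac{H}{\lceil\Delta/\kappa_*\rceil}.$$
*If $\Delta/\kappa_*$ is an integer $j$, all limit points lie in $[H/(j+1),H/j]$. If $\kappa_*=0$, the limit is $0$.*

Compared with the full tree, the branching factor falls from $|\mathcal A||\mathcal Z|$ to $e^H$, and the depth is divided by $\lceil\Delta/\kappa_*\rceil$.

### 3.3 Bounds Analysis

**When the price is positive.** Let $g_{\rm MDP}$ be the optimal average reward under full observability. The topology that always reveals has gap $(g_{\rm MDP}-g)L+O(1)$. Lemma 1 gives $\alpha\kappa_*\le\kappa\le\kappa_*/\alpha$ everywhere, so Lemma 2 yields
$$\alpha\kappa_*\le g_{\rm MDP}-g\le\kappa_*/\alpha.$$
Thus certificates are exponentially large exactly when partial observability lowers the average reward.

**Fixed schedules.** Suppose that revelations depend only on depth. If one word of length $j$ occurs, then all $\sigma^j$ do. The proof of Theorem 1 then applies with $m=\lfloor\log N/\log\sigma\rfloor+1$, since its second phase cannot fail. This replaces $H$ by $\log\sigma$. For nonintegral $\Delta/\kappa_*$, fixed schedules therefore need exponentially larger certificates whenever $H<\log\sigma$. This inequality holds, for example, when the optimal action is a function of the past.

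**Other alternative observations.** A simplified node could instead jump to a fixed finite set of beliefs, with probabilities that are Lipschitz in $b$ and that dominate the law of the posterior in convex order. Examples are revealing the previous state together with the current observation [4] and interpolating on a fixed triangulation [6]. Define the price using this jump in place of the Dirac beliefs.

The proofs of Theorems 1–3 use Lemma 1(3) only to bound prices away from zero. They therefore hold for such a rule, with its own $\kappa_*$, provided its limiting price is bounded away from zero on the beliefs that can occur after the first step. A tighter rule of this kind lowers $\kappa_*$ and leaves $H$ unchanged.

**Without Assumption 2.** The order of magnitude persists under Assumption 1 alone, provided $\liminf_n\min\kappa_n>0$. For large $N$, the optimal gap lies between $cL/\log N-C$ and $CL/\log N$, for constants $c,C>0$.

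Periodic revelation gives the upper bound. For the lower bound, follow a deterministic policy of zero regret. Each observation has conditional probability at most some $\bar p<1$. Hence $j$ consecutive steps avoid revelation with probability at most $N\bar p^{\,j}$, and the conditional expected time to the next revelation is $O(\log N)$. The expected number of revelations is therefore at least $c'L/\log N-C'$. Outside a bounded number of final steps, each has a price bounded below.

## 4 Specific Cases

Call a sensor *$\eta$-accurate* if there is a map $d:\mathcal Z\to\mathcal X$ with $\mathbb P_Z(z|x)\le\eta\,\mathbb P_Z(z|d(z))$ whenever $x\ne d(z)$. The observation space may be much larger than the state space.

**Proposition 2.** *Under Assumption 1, Assumption 2 holds in the following cases.*

1. *The transitions do not depend on the action, the sensor is arbitrary, and $r$ lies outside a null set.*
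2. *The pair $(\mathbb P_T,r)$ lies outside a null set, and the sensor is $\eta$-accurate for a sufficiently small $\eta=\eta(\mathbb P_T,r)>0$.*

**Example.** A hidden bit flips with probability $p_f$ at each step and is observed with error probability $p_e$, where $0<p_e<p_f<\frac12$. The agent earns 1 for guessing the current bit. Every posterior favors the latest observation, so
$$V_n(b)=\max_xb(x)+(n-1)(1-p_e).$$
Assumption 2 holds, with $\kappa_*=p_e$ and $\Delta=|b_0(1)-b_0(0)|$. Here $H\le\log2$ is the entropy rate of the observed hidden Markov chain.

Take $p_e=0.1$. For every $b_0(1)\in(0.70,0.75)$, the smallest certificate has size $e^{HL/5+o(L)}$, against $4^L$ leaves in the original tree. For $b_0(1)\in(0.75,0.80)$, the size drops to $e^{HL/6+o(L)}$.

## 5 Universal Topology

Let $P_k$ be Laplace's predictor of order $k$. It draws the first $k$ letters uniformly. Afterwards it gives the letter $s$ probability $(n_{cs}+1)/(n_c+\sigma)$. Here $c$ is the current context of $k$ letters, $n_{cs}$ counts the earlier occurrences of $cs$, and $n_c=\sum_sn_{cs}$. Put $K=(|\mathcal X|+1)(\sigma+1)$ and
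$$w(u)=\max_{k\ge0}\frac{2^{-k-1}P_k(u)}{(|u|+1)(|u|+2)},\qquad\mathcal D_N=\{u:w(u)\ge K/N\}.$$
The dictionary $\mathcal D_N$ depends only on $N$ and the sizes of the three spaces. It is closed under prefixes. Since $\sum_uw(u)\le1$, it has at most $N/K$ words.

A topology *conforms* to $\mathcal D_N$ if it uses the original observation only when the current word is in $\mathcal D_N$. For $N\ge K$, its size is then at most $(|\mathcal X|+1)(1+\sigma|\mathcal D_N|)\le N$.

Dynamic programming finds the best conforming topology. Set $U_0=0$ and $U_n(y,u)=\max_aU_n(y,u,a)$, where, with $b=\psi(y,u)$,
$$U_n(y,u,a)=r(b,a)+\min\Big\{\sum_xb^a(x)U_{n-1}(\delta_x,\emptyset),\ \sum_zp(z|b,a)U_{n-1}\big(y,u(a,z)\big)\Big\}.$$
The second option is available only if $u\in\mathcal D_N$. Let $\tau_N$ take the minimizing option. Backward induction gives
$$ub(\tau_N,a)=U_L(b_0,\emptyset,a)\le ub(\tau,a)\quad\text{for every conforming }\tau.\tag{3}$$

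Only words of length at most $L$ are needed, and the maximum defining $w(u)$ is attained at some $k\le|u|$. The computation therefore takes $N\,\mathrm{poly}(L)$ arithmetic operations. It requires no knowledge of $\mu$, $H$ or $\kappa_*$.

## 6 Conclusion

The best belief tree topology is governed by an entropy rate and the price of the cheapest revelation. These two numbers determine the optimal trade-off between size and accuracy. Together with the action gap, they determine the exponent of the smallest certificate.

The results have three limitations. The threshold $N_0$ comes from compactness and is not explicit. We have not shown that Assumption 2 holds beyond the cases of Section 4, and we leave the exponent at the jumps undetermined. Finally, the converse concerns certificates obtained by revelation, rather than the hardness of planning. For a fixed model satisfying Assumption 1, finite-memory methods in the style of [17] approximate $Q_L$ in time polynomial in $L$. When $\kappa_*>0$, Theorem 3 shows that no rule for selecting topologies can match them.

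## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1.** Any two propagated beliefs $c,c'$ satisfy $c'\ge\alpha c$ coordinatewise. Hence
$$c'=\alpha c+(1-\alpha)c''\quad\text{for some belief }c''.\tag{4}$$

*Part 1.* We use Birkhoff's theorem [15]: a matrix with entries in $[\alpha,1]$ contracts Hilbert's projective metric by a factor $\rho(\alpha)<1$. The Hilbert distance between $b^a$ and $b'^a$ is at most $2\|b-b'\|/\alpha$. Multiplying by a common likelihood does not increase it, and each later transition contracts it. Between probability vectors it dominates the $\ell_1$ distance, which proves the first claim.

If $u$ starts with the action $a$, then $p(u|b)$ is a nonnegative linear function of $b^a$. So (4) proves the second claim.

*Part 2.* Write $Q_{n+1}(b,a)=r(b,a)+W_n(b^a)$, where $W_n(c)$ is the expectation of $V_n$ at the posterior obtained from the prior $c$ and one observation. Like $V_n$, the function $W_n$ is a maximum of linear functions. Its values lie between $m_n=\min V_n$ and $M_n=\max V_n$.

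Apply (4) with $c=b^a$ and with $c'$ the propagated belief that attains $M_{n+1}$. Since rewards are nonnegative,
$$M_{n+1}\le1+\alpha W_n(b^a)+(1-\alpha)M_n\le1+\alpha V_{n+1}(b)+(1-\alpha)M_{n+1}.$$
Thus $M_n-m_n\le1/\alpha$. The sequence $M_n$ is subadditive and $m_n$ is superadditive. They therefore have a common growth rate $g$, with $m_n\le ng\le M_n$.

A convex function with oscillation at most $1/\alpha$ on the simplex is $\alpha^{-2}$-Lipschitz on $\{c\ge\alpha\}$, because a segment in that set can be extended by length $\alpha$ within the simplex. Applying this to $W_n$ gives the Lipschitz claims. The upper bounds on $D_n$ and $\kappa_n$ follow from the oscillation bound, and $\kappa_n\ge0$ by convexity.

*Part 3.* The function $\phi(c)=\sum_xc(x)V_{n-1}(\delta_x)-W_{n-1}(c)$ is concave and nonnegative on the simplex, and $\kappa_n(b,a)=\phi(b^a)$. By (4), $\phi(c')\ge\alpha\phi(c)$. ∎

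**Lemma 2.** Given the history and $a_t$, the expectation of $r(b_t,a_t)+V_{L-t-1}(b_{t+1})$ is
$$V_{L-t}(b_t)-D_{L-t}(b_t,a_t)+\kappa_{L-t}(b_t,a_t)\,\mathbf 1\{\tau\text{ reveals }x_{t+1}\}.$$
Sum over $t$, use $V_L(b_0)-D_L(b_0,a)=Q_L(b_0,a)$, and maximize over policies. Randomization does not increase the maximum. A policy with zero regret after time $0$ shows that $G\ge0$. ∎

## Appendix B: Nearly Optimal Runs Are Typical

**Lemma 3.** *Fix $C$ and a continuous function $f(b,s_0,\dots,s_k)$. Consider $n$-step runs of the original POMDP, from any belief and under any randomized policy, whose expected total reward is at least $ng-C$. As $n\to\infty$,*
$$\frac1n\sum_{t<n-k}f(b_t,s_t,\dots,s_{t+k})\to\mathbb E_\mu f(B_0,s_0,\dots,s_k)$$
*in probability, uniformly over these runs.*

*Proof.* Take any sequence of such runs. Extend the word of the $n$-th run periodically in both directions, and let $\nu_n$ be the uniform law on its $n$ shifts. This is a random shift-invariant measure.

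On the periodic sequence, $\|B_t-b_t\|\le2\Lambda\rho^t$ for $0\le t<n$. Hence, for a continuous function of the belief and finitely many neighboring letters, the time average along the run differs from the $\nu_n$-integral by $o(1)$.

Let $\varphi$ be a function of $a_0$ and finitely many earlier letters, and fix $z$. Along the run, the terms $\varphi\cdot(\mathbf 1\{z_{t+1}=z\}-p(z|b_t,a_t))$, with $\varphi$ shifted to time $t$, are bounded martingale differences. Therefore
$$\int\varphi\cdot\big(\mathbf 1\{z_1=z\}-p(z|B_0,a_0)\big)\,d\nu_n\to0\quad\text{in probability}.$$

By compactness, every subsequence has a further subsequence along which $\nu_n$ converges in law to a random invariant measure $\nu$. Taking for $\varphi$ the countably many cylinder indicators shows that $\nu$ is almost surely a regime. Its reward $\int r\,d\nu$ is at most $g$ and has expectation at least $g$. So $\nu$ is almost surely optimal, and uniqueness gives $\nu=\mu$. ∎

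Applied to optimal policies, this argument proves that an optimal regime exists, without using Assumption 2.

The unique optimal regime is ergodic. Indeed, an invariant event agrees almost surely with an event determined by the past. If its probability were in $(0,1)$, conditioning on it and on its complement would give two distinct regimes, both necessarily optimal.

## Appendix C: Proof of Theorem 1

Let $J=\lfloor(H-\varepsilon)L/\log N\rfloor$. Since $G\ge0$, we may assume that $J\ge1$ and $\kappa_*>\varepsilon$. We construct a policy for Lemma 2 that imitates the stationary process $\mu$.

**Constants.** Put $i=\lceil2/\alpha\rceil$ and make the following choices in order.

- Choose $\zeta>0$ with $\zeta+(1+i)(1+2\kappa_*)\zeta\le\varepsilon$, and then $\eta>0$ with $2\Lambda^2\eta/(1-\rho)\le\zeta/2$.
- Cover the support of the $\mu$-law of $B_0$ by finitely many open balls of radius $\eta$ centered in that support. Each has probability at least some $\theta>0$.
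- Choose $j_0$ so that, from any belief and with at least $j_0$ steps to go, an optimal policy of the original POMDP reaches a ball within $j_0$ steps with probability at least $1-\zeta$. This is possible by Lemma 3 with $C=2/\alpha$, applied to a continuous function that is positive on the support and zero outside the balls.
- Using (1), choose $k_0$ so that $\sum_{k\ge k_0}\mathbb E_\mu D_k\le\alpha\theta\zeta/2$ and $|\kappa_k-\kappa|\le\zeta/2$ for $k\ge k_0$.

Let $m=\lceil\log N/(H-\varepsilon/2)\rceil$. The Shannon–McMillan theorem [16] states that $-\frac1m\log\mu(s_0\cdots s_{m-1})\to H$ in probability for ergodic $\mu$. Hence, for large $N$,
$$\text{any set of at most }N\text{ words of length }m\text{ has }\mu\text{-probability at most }\alpha\theta\zeta.\tag{5}$$

**One round.** A round may start at any node and has two phases.

1. Play actions of zero regret until the belief lies in one of the balls, for at most $j_0$ steps.
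2. Privately draw a fictitious infinite past from $\mu$, conditioned on $B_0$ lying in that ball. For $m$ steps, draw each action from its $\mu$-conditional law given this past followed by the letters seen in this phase.

The round stops as soon as a revelation occurs. It is *early* if this happens in phase 1, and *regular* if it happens in phase 2. It *fails* if phase 1 ends without a revelation and without reaching a ball, or if phase 2 ends without a revelation.

Suppose that at least $j_0+m+k_0$ steps remain when the round starts. Couple it with the same procedure in the original POMDP, so that the two agree until the revelation. In the original POMDP, given phase 1, the joint law of the fictitious past and the next $m$ letters has density at most $1/(\alpha\theta)$ with respect to $\mu$. Indeed, conditioning contributes at most $1/\theta$, the action kernels coincide, and the observations contribute at most $1/\alpha$ by Lemma 1(1).

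At step $j$ of phase 2, the true belief is within $2\Lambda\eta\rho^j$ of the fictitious belief $B_j$. Conditionally on everything before the round, we obtain three facts.

(a) *A regular round collects at least $\kappa_*-\zeta$, and an early round collects at least $\alpha\kappa_*/2$.* By absolute continuity, $\kappa(B_j,a_j)\ge\kappa_*$ almost surely. Passing to the true belief and the finite horizon loses at most $2\Lambda^2\eta+\zeta/2\le\zeta$. In an early round, Lemma 1(3) gives a price of at least $\alpha(\kappa_*-\zeta/2)$.

(b) *The expected regret is at most $\zeta$.* Phase 1 has none. In phase 2 it is at most
$$\frac{2\Lambda^2\eta}{1-\rho}+\frac1{\alpha\theta}\sum_{k\ge k_0}\mathbb E_\mu D_k\le\zeta.$$

(c) *The round fails with probability at most $2\zeta$.* Phase 1 contributes at most $\zeta$. If phase 2 starts at the key $(y,u)$ and fails after producing the word $v$, then $(y,uv)$ is a key of $\tau$. There are at most $N$ such words $v$. By (5) and the density bound, they have probability at most $\zeta$.

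**The policy.** After the prescribed first action, play rounds until $iJ$ of them have been early or $J$ of them have not been early. Then play actions of zero regret.

Every round starts with enough steps remaining because, for large $N$,
$$1+iJj_0+J(j_0+m)+k_0\le J(m+O(1))\le\frac{J\log N}{H-\varepsilon}\le L.$$

Let $F$ be the number of failed rounds. By (a), the policy collects at least $J\kappa_*$ in the first stopping case, and at least $(\kappa_*-\zeta)(J-F)$ in the second. There are at most $(1+i)J$ rounds. By (b) and (c), the expected regret is at most $(1+i)J\zeta$, and $\mathbb EF\le2(1+i)J\zeta$. Lemma 2 now gives
$$G(\tau,a)\ge J\big(\kappa_*-\zeta-(1+i)(1+2\kappa_*)\zeta\big)\ge(\kappa_*-\varepsilon)J.\qquad∎$$

## Appendix D: Proof of Theorem 2

By (3), it suffices to exhibit one conforming topology with the stated gap. Put
$$n=\Big\lceil\frac{\log N}{H+\varepsilon}\Big\rceil,\qquad m=\Big\lfloor\frac{\log N}{H+\varepsilon/2}\Big\rfloor,\qquad J=\Big\lfloor\frac{(H+\varepsilon)L}{\log N}\Big\rfloor.$$
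Choose $k_0$ with $|\kappa_k-\kappa|\le\varepsilon/4$ for $k\ge k_0$. At depth $t$, with belief $b$, word $u$ and action $a$, the topology acts as follows.

- If $|u|\ge n$ and $\kappa_{L-t}(b,a)\le\kappa_*+\varepsilon/2$, it makes a *planned* revelation.
- Otherwise, if $u\notin\mathcal D_N$, it makes a *forced* revelation.
- Otherwise, it uses the original observation.

This topology conforms to $\mathcal D_N$. Revelations cut each trajectory into segments, and at most $\lfloor L/n\rfloor\le J$ revelations are planned.

**Claim.** For large $N$, under any policy and conditionally on the history at the start of any segment,
$$\mathbb E\big[(\Lambda+1)\mathbf 1\{\text{the segment ends in a forced revelation}\}-R\big]\le\varepsilon/2.\tag{6}$$
Here $R$ is the total regret in the segment, excluding the regret at time $0$.

*Proof of the claim.* If $\mathbb ER\ge\Lambda+1$, there is nothing to prove. Otherwise, let $\ell$ be the number of steps remaining, and define a run of the original POMDP as follows. Copy the segment. At its revelation, draw an ordinary observation instead, and act optimally for the rest of the $\ell$ steps. If $\ell<m$, continue with an optimal policy for $m-\ell$ further steps.

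The expected regret in the first $\ell$ steps is at most $2\Lambda+1$. By telescoping and Lemma 1(2), for every $j\le m$ the first $j$ steps earn at least $jg-4/\alpha-2\Lambda-1$ in expectation. So Lemma 3 applies to these prefixes with a fixed $C$. We show that the following two events have probability tending to one, uniformly, as $N\to\infty$.

*Event 1: the word $u$ of the first $m$ letters belongs to $\mathcal D_N$.* Choose $k$ such that the conditional entropy under $\mu$ of a letter given the previous $k$ letters is less than $H+\varepsilon/4$. Let $\hat H_k(u)$ be its empirical counterpart.

A context $c$ contributes to $P_k(u)$ the reciprocal of $\binom{n_c+\sigma-1}{\sigma-1}\,n_c!/\prod_sn_{cs}!$. Bounding each multinomial coefficient by the exponential of $n_c$ times its empirical entropy gives
$$-\log P_k(u)\le m\hat H_k(u)+k\log\sigma+\sigma^{k+1}\log(m+1).$$
By Lemma 3, the frequencies of blocks of length $k+1$ converge to their $\mu$-probabilities. Hence, with probability tending to one,
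$$-\log w(u)\le m(H+\varepsilon/4)+O(\log m)\le\log(N/K).$$

*Event 2: some step $j$ with $n\le j<m-k_0$ has $\kappa(b_j,a_j)<\kappa_*+\varepsilon/4$.* The continuous function $f=(\kappa_*+\varepsilon/4-\kappa)^+$ has positive $\mu$-mean, by the definition of $\kappa_*$. Lemma 3, applied at the lengths $n$ and $m-k_0$, gives
$$\sum_{n\le j<m-k_0}f(b_j,a_j)=(m-n)\,\mathbb E_\mu f+o(m)\quad\text{in probability}.$$
Since $(m-n)/m$ has a positive limit, the sum is positive with probability tending to one.

Suppose both events occur. Because $\mathcal D_N$ is closed under prefixes, the segment has no forced revelation in its first $m$ steps. If $\ell\le m$, this covers the whole segment. If $\ell>m$, then more than $k_0$ steps remain at the step $j$ of Event 2. The segment, if it is still running, ends there with a planned revelation. A forced revelation thus has probability $o(1)$, which proves (6).

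**Summation.** Let $F$ be the total number of forced revelations and $R_{\rm tot}$ the total regret after time $0$. There are at most $1+J+F$ segments. Summing (6) over them gives
$$(\Lambda+1)\mathbb EF-\mathbb ER_{\rm tot}\le\tfrac\varepsilon2(1+J+\mathbb EF).$$
Hence $\Lambda\,\mathbb EF-\mathbb ER_{\rm tot}\le\frac\varepsilon2(1+J)$. A forced revelation has price at most $\Lambda$, and a planned one at most $\kappa_*+\varepsilon/2$. By Lemma 2,
$$G\le(\kappa_*+\tfrac\varepsilon2)J+\tfrac\varepsilon2(1+J)\le(\kappa_*+\varepsilon)J+\varepsilon.\qquad∎$$

## Appendix E: Proof of Theorem 3

For large $L$, condition (2) says that $G(\tau,a)<D_L(b_0,a)$ for all $a\ne a^*$. The smallest right-hand side tends to $\Delta$. Take $N=\lfloor e^{\lambda L}\rfloor$ with $\lambda>0$, and suppose first that $\kappa_*>0$.

Let $j=\lceil\Delta/\kappa_*\rceil$ and $\lambda>H/j$. For small $\varepsilon$ and large $L$, Theorem 2 gives
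$$G(\tau_N,a)\le(\kappa_*+\varepsilon)(j-1)+\varepsilon<\Delta.$$
So $\tau_N$ certifies $a^*$ with a constant margin.

Let $j'=\lfloor\Delta/\kappa_*\rfloor+1$ and $\lambda<H/j'$. For small $\varepsilon$ and large $L$, Theorem 1 gives $G(\tau,a)\ge(\kappa_*-\varepsilon)j'>\Delta$ whenever $|\tau|\le N$. So (2) fails for the action that attains $\Delta$.

All limit points of $(\log N_L)/L$ therefore lie in $[H/j',H/j]$, and $j'=j$ unless $\Delta/\kappa_*$ is an integer. If $\kappa_*=0$, Theorem 2 makes the gap arbitrarily small for every $\lambda>0$. ∎

## Appendix F: Proofs of Propositions 1 and 2

**Proposition 1.** For a fixed pair of keys, equality of their beliefs is a polynomial condition on the model, after clearing denominators. There are countably many pairs, so it suffices to find one model that separates them all.

Choose a positive sensor and interior beliefs $c_a$ such that the normalized vectors $c_a(\cdot)\mathbb P_Z(z|\cdot)$ are distinct and differ from $b_0$. Let $\mathbb P_T(\cdot|x,a)=(1-\xi)c_a+\xi\delta_x$. For small $\xi>0$, the maps $\psi(\cdot,a,z)$ are injective. Their images are disjoint and avoid $b_0$ and the Dirac beliefs. A belief then determines its last letter and its predecessor, and hence its key. ∎

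**Proposition 2, case 1.** Beliefs do not depend on actions, so $V_n(b)=\sum_{t<n}\mathbb E_b\max_ar(b_t,a)$. The belief $b_t$ is within $O(\rho^{t/2})$ of a function of the last $\lfloor t/2\rfloor$ observations. Changing $b$ changes the law of these observations by $O((1-\alpha)^{t/2})$ in total variation. Hence $V_n(b)-V_n(b')$ converges.

Conditioning on a remote past shows that, in every regime, the observations form the stationary hidden Markov process. Thus the law of $B_0$ depends neither on the regime nor on $r$. For each belief, the rewards that produce a tie form a null set. By Fubini's theorem, for almost every $r$ the maximizer of $r(B_0,\cdot)$ is almost surely unique. An optimal regime must play it, and is therefore unique.

**Proposition 2, case 2.** Let $q_n^0(x,a)$ be the action values of the fully observed problem. Its Bellman operator contracts oscillation by $1-\alpha$, so $q_n^0$ converges modulo constants.

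A tie between two actions at one state, for finite $n$ or in the limit, implies one of countably many rational equations in $(\mathbb P_T,r)$, obtained by fixing the continuation policy. None of these is an identity, as action-independent transitions show. Outside a null set, the maximizer $f_n(x)$ of $q_n^0(x,\cdot)$ therefore has a margin $\gamma>0$ that is uniform in $n$ and $x$. Moreover, $f_n$ equals a fixed $f$ for large $n$.

Define $q_1=r$ and
$$q_{n+1}(x,a)=r(x,a)+\sum_{x',z}\mathbb P_T(x'|x,a)\,\mathbb P_Z(z|x')\,q_n\big(x',f_n(d(z))\big).$$
In state $x'$, the probability that $d(z)\ne x'$ is at most $\eta|\mathcal X|$. Consequently
$$\operatorname{osc}(q_{n+1}-q^0_{n+1})\le(1-\alpha)\operatorname{osc}(q_n-q^0_n)+O(\eta),$$
so these oscillations are $O(\eta)$ uniformly in $n$.

Every posterior $b$ following the observation $z$ gives $d(z)$ mass at least $1-\eta/\alpha$. For small $\eta$, the action $f_n(d(z))$ therefore maximizes $\sum_xb(x)q_n(x,\cdot)$ with margin $\gamma/2$. By induction, $Q_n(b,a)=\sum_xb(x)q_n(x,a)$ for all beliefs $b$.

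For large $n$, the recursion for $q_n$ is a fixed affine map that contracts oscillation. Hence the relative values converge. By (1) and the margin, every optimal regime has $a_t=f(d(z_t))$ almost surely. Under this rule, $(x_t,z_t)$ is a finite Markov chain whose transition probabilities to $(x',z')$ are at least $\alpha\,\mathbb P_Z(z'|x')$. It forgets its initial condition, so its unique stationary law determines the regime. ∎
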